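# Single-Vector Distributed Massive MIMO Detection at the Optimal Chebyshev Rate in Exact Arithmetic

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Kaczmarz-type distributed detection, one vector travels around a ring of distributed units (DUs), which store no iterates between visits. Wang, Pan, Huang, Jin and Caire stated that a dynamic step-size makes such a detector converge exponentially to the zero forcing (ZF) or minimum mean-square error (MMSE) solution. Their bound decays only like the reciprocal of the iteration count, and their iteration can have a different limit. We show that exponential convergence is nevertheless attainable, and we determine the best rate. Suppose that bounds on the spectrum of the Gram matrix and the number $k$ of loops are given. Then a small constant step-size and one predetermined real gain per loop bring the worst-case error arbitrarily close to that of centralized Chebyshev iteration, for every antenna partition. No predetermined schedule does better. On the extended system used for MMSE detection, the gains can be absorbed into a single real step-size sequence. The guarantee concerns the final iterate in exact arithmetic. For a fixed system, words of $O(k^2)$ bits suffice to retain the rate.**

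***Index Terms*—Distributed detection, massive MIMO, Kaczmarz method, dynamic step-size, Chebyshev acceleration.**

## I. Introduction

A large antenna array produces more baseband data than one processor can conveniently collect. Decentralized receivers therefore divide the antennas among DUs and exchange only short messages [2], [3]. A particularly economical arrangement is a ring in which each DU receives a vector of length $K$, the number of user antennas, corrects it with local data, and forwards it. The Kaczmarz method has this form [1], [4]. With noisy data and a fixed step-size, however, it stalls at a positive distance from the least squares solution $\mathbf x^*$ [5].

Wang *et al.* [1] addressed this difficulty with the multi-step conditional randomized block Kaczmarz (MCRBK) detector and a decreasing step-size. Their main result, Theorem 6, is presented as exact, global and exponential convergence to $\mathbf x^*$, and they leave the design of efficient step-size policies open. As Section II explains, that theorem does not establish an exponential rate, and its limit need not be $\mathbf x^*$.

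The related guarantees known to us are polynomial. Scheduled randomized Kaczmarz has mean square error $O(1/L)$ after $L$ iterations, both under independent noise [6] and for general least squares problems [7]. Cyclic incremental gradient methods have squared error $O(1/k^2)$ after $k$ loops [8]. With a constant step-size, reordering the data cannot improve this power in general dimension, although an exponential rate is possible in dimension one [9]. High-order product formulae [10], [11] can follow the gradient flow more accurately, but we know of no constant contraction factor per loop derived from them.

Exponential rates are available once further vectors are stored or transmitted. Examples are extended Kaczmarz [12], aggregated gradients [13], conjugate gradient (CG) detection [2] and Chebyshev iteration [14]. Stationary splittings that carry one vector and use each resolvent once exist for two monotone operators, but not for three [15].

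This paper shows that a single vector suffices for any number of DUs. The contributions are as follows.

- Every polynomial detector whose residual polynomial has degree $k$ and is bounded by one on $[0,\Lambda]$, where $\Lambda\ge\|\mathbf H\|^2$, can be reproduced to any accuracy in $k$ loops (Theorem 1).
- If the Gram matrix has spectrum in a known interval $[\mu,\Lambda]$, an explicit schedule attains relative error at most $\tau_k+\theta$ for any prescribed $\theta\in(0,1]$ (Theorem 2). Here
$$\tau_k=\frac{2\varrho^k}{1+\varrho^{2k}},\qquad \varrho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \kappa=\frac\Lambda\mu. \tag{1}$$
The rate does not depend on the dimensions or on the partition.
- The value $\tau_k$ is the exact minimax error of predetermined schedules for every $k$ (Theorem 3).
- On the extended system of [1], one real step-size sequence achieves the same upper bound, for either ZF or MMSE (Corollary 2).

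These results use the cost model of [1], which counts scalars and multiplications. The construction relies on cancellation and needs long words. If bits are counted, sending a second vector is cheaper. Section VI quantifies this cost.

**TABLE I. Guarantees for inconsistent systems after $k$ passes over the data**

| Scheme | One vector only | Fixed order | Reaches $\mathbf x^*$ | Squared error |
|---|---|---|---|---|
| Block Kaczmarz [5] | ✓ | × | × | error floor |
| MCRBK with $\alpha_t$ [1] | ✓ | ✓ | not in general | stated bound $\Theta(1/k)$ |
| Scheduled Kaczmarz [7] | ✓ | × | ✓ | $O(1/k)$ |
| Incremental gradient [8] | ✓ | ✓ | ✓ | $O(1/k^2)$ |
| Aggregated gradient [13] | × | ✓ | ✓ | exponential |
| Chebyshev, CG [2], [14] | × | ✓ | ✓ | $\tau_k^2$ |
| This work ($k$ given, long words) | ✓ | ✓ | ✓ | $(\tau_k+\theta)^2$ |

Several ingredients are classical. Strong underrelaxation brings a Kaczmarz cycle close to a least squares solution [16]. Polynomial combinations of iterates underlie semi-iterative methods [14] and multistage receivers [17]. A small parameter offset by large cancelling coefficients is the device of approximate bilinear algorithms [18]. The new step is to combine these ideas so that the ring itself evaluates the polynomial by Horner's rule, with no accumulator or momentum vector.

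Section II gives the model and examines the result of [1]. Section III develops the iteration, and Section IV proves its optimality. Section V treats its distributed realization, Section VI its limitations, and Section VII concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm. The superscripts $H$ and $\dagger$ denote conjugate transpose and pseudoinverse. $T_n$ and $U_n$ are the Chebyshev polynomials of the first and second kind. On $[-1,1]$ they satisfy $|T_n|\le1$ and $|U_n|\le n+1$.

## II. Preliminary

### A. Linear Uplink Detection

The base station observes $\mathbf y=\mathbf H\mathbf x+\mathbf n$, where $\mathbf H\in\mathbb C^{N\times K}$ has full column rank. The ZF solution is
$$\mathbf x^*=\mathbf A^{-1}\mathbf H^H\mathbf y,\qquad \mathbf A=\mathbf H^H\mathbf H .$$
For noise variance $\sigma^2>0$, the MMSE solution is the least squares solution of the extended system
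$$\overline{\mathbf H}=\begin{bmatrix}\mathbf H\\ \sigma\mathbf I\end{bmatrix},\qquad \overline{\mathbf y}=\begin{bmatrix}\mathbf y\\ \mathbf 0\end{bmatrix}. \tag{2}$$
Our upper bounds hold for every $\mathbf y$, so they cover MMSE through (2).

The rows are divided into $r\ge2$ consecutive nonempty blocks $(\mathbf H_j,\mathbf y_j)$ of arbitrary sizes, one for each DU. Iteration $t$ takes place at DU $j=((t-1)\bmod r)+1$. Loop $m$ consists of iterations $(m-1)r+1,\dots,mr$. Given $0<\mu<\Lambda$, we call $\mathbf H$ *admissible* if $\mu\mathbf I\preceq\mathbf A\preceq\Lambda\mathbf I$.

### B. Kaczmarz Detection with Dynamic Step-Size

The detector of [1] is
$$\mathbf x^t=\mathbf x^{t-1}+\alpha_t\mathbf H_j^\dagger(\mathbf y_j-\mathbf H_j\mathbf x^{t-1}), \tag{3}$$
where, for certain $\eta\in(0,1]$ and $g(0)>0$,
$$\alpha_t=\frac{\eta g(t-1)}{\eta g(t-1)+1},\qquad g(t)=g(t-1)(1-\eta\alpha_t).$$
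Theorem 6 of [1] asserts that
$$E\|\mathbf x^L-\mathbf x^*\|^2\le\prod_{t=1}^L(1-\eta\alpha_t)\,\|\mathbf x^0-\mathbf x^*\|^2. \tag{4}$$
Two points about (4) need to be settled first.

*The bound is not exponential.* The product equals $g(L)/g(0)$, and
$$\frac1{g(t)}-\frac1{g(t-1)}=\frac{\eta^2}{1+\eta(1-\eta)g(t-1)} .$$
Hence $g(t)\sim1/(\eta^2t)$ and $\alpha_t\sim1/(\eta t)$.

*The limit need not be $\mathbf x^*$.* Take $K=1$, $r=2$ and $\mathbf H=(1,2)^T$. Then $x^L$ is a convex combination of $x^0$ and the alternating targets $y_1$ and $y_2/2$. Target $t$ has weight $\alpha_t\prod_{s=t+1}^L(1-\alpha_s)$. Each fixed weight, including that of $x^0$, tends to zero as $L\to\infty$. The ratio of consecutive weights tends to one as $t\to\infty$. Thus $x^L\to y_1/2+y_2/4$, whereas $x^*=(y_1+2y_2)/5$. Under Gaussian noise these differ almost surely.

We therefore use no result of [1] below.

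## III. Ring Iteration with Dynamic Gains

We replace $\mathbf H_j^\dagger$ by $\mathbf H_j^H$, which removes the unwanted weighting, and multiply the received signal by a scalar gain:
$$\mathbf x^t=\mathbf x^{t-1}+\alpha_t\mathbf H_j^H(\beta_t\mathbf y_j-\mathbf H_j\mathbf x^{t-1}),\qquad \mathbf x^0=\mathbf 0. \tag{5}$$
A schedule $(\alpha_t,\beta_t)$ is *predetermined* if it does not depend on $(\mathbf H,\mathbf y)$. Our schedules have a constant step-size $\alpha_t=\delta>0$ and a gain $\beta_t=\gamma_m$ throughout loop $m$. Section V-A converts them to the form (3).

### A. The Effect of One Loop

Let $\mathbf S$ be the strictly lower block triangular part of $\mathbf H\mathbf H^H$, and put
$$\mathbf W=(\mathbf I+\delta\mathbf S)^{-1},\qquad \ell=\lceil\log_2r\rceil .$$
The following representation and logarithmic estimate are standard; see [19], [20]. We include a proof to fix the constants.

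**Lemma 1.** *A loop with step-size $\delta$ and gain $\gamma$ maps $\mathbf x$ to*
$$\mathbf x+\delta\mathbf H^H\mathbf W(\gamma\mathbf y-\mathbf H\mathbf x). \tag{6}$$
*If $\|\mathbf H\|^2\le\Lambda$ and $\delta\Lambda\ell\le1$, then $\|\mathbf W-\mathbf I\|\le\delta\Lambda\ell$.*

*Proof.* Let $\mathbf z_j$ be the residual formed by DU $j$. Then
$$\mathbf z_j=\gamma\mathbf y_j-\mathbf H_j\Big(\mathbf x+\delta\sum_{i<j}\mathbf H_i^H\mathbf z_i\Big).$$
Stacking these equations gives $(\mathbf I+\delta\mathbf S)\mathbf z=\gamma\mathbf y-\mathbf H\mathbf x$. The loop returns $\mathbf x+\delta\mathbf H^H\mathbf z$, which is (6).

Next, bisect $\{1,\dots,r\}$ recursively, using $\ell$ levels. Each bisection contributes to $\mathbf S$ the submatrix of $\mathbf H\mathbf H^H$ with rows in the later half and columns in the earlier half. This is also a submatrix of $\mathbf H\mathbf H^H-\frac\Lambda2\mathbf I$, so its norm is at most $\Lambda/2$. Contributions on one level occupy disjoint rows and disjoint columns. Hence $\|\mathbf S\|\le\Lambda\ell/2$, and
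$$\|\mathbf W-\mathbf I\|\le\frac{\delta\|\mathbf S\|}{1-\delta\|\mathbf S\|}\le\delta\Lambda\ell. \qquad\square$$

### B. Evaluating a Polynomial on the Ring

By Lemma 1, a loop with small $\delta$ is an accurate but very short gradient step. The gains will turn $k$ such steps into a polynomial method of degree $k$.

Let $R$ be a real polynomial of degree at most $k$ with $R(0)=1$. Define $\gamma_1,\dots,\gamma_k$ by
$$B(s):=\sum_{m=1}^k\gamma_ms^{k-m}=\frac{1-R\big((1-s)/\delta\big)}{1-s}. \tag{7}$$
The right-hand side is a polynomial because $R(0)=1$. Explicitly, if $1-R(a)=\sum_{n=0}^{k-1}p_na^{n+1}$, then
$$\gamma_m=(-1)^{k-m}\sum_{n=k-m}^{k-1}\binom n{k-m}\frac{p_n}{\delta^{n+1}} .$$

**Lemma 2.** *Suppose that $\mathbf A_\delta=\mathbf H^H\mathbf W\mathbf H$ is invertible, and let $\mathbf x_\delta=\mathbf A_\delta^{-1}\mathbf H^H\mathbf W\mathbf y$. With the gains (7),*
$$\mathbf x^{kr}=\big(\mathbf I-R(\mathbf A_\delta)\big)\mathbf x_\delta. \tag{8}$$

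*Proof.* Put $\mathbf M=\mathbf I-\delta\mathbf A_\delta$. By (6),
$$\mathbf x^{mr}=\mathbf M\mathbf x^{(m-1)r}+\gamma_m(\mathbf I-\mathbf M)\mathbf x_\delta .$$
Since $\mathbf x^0=\mathbf 0$, this is Horner's rule for $\mathbf x^{kr}=B(\mathbf M)(\mathbf I-\mathbf M)\mathbf x_\delta$. Now apply (7). $\square$

For example, let $k=2$ and $\mathbf b_\delta=\mathbf H^H\mathbf W\mathbf y$. The first loop produces the large vector $-p_1\mathbf b_\delta/\delta$. The second multiplies it by $\mathbf I-\delta\mathbf A_\delta$ and adds $(p_0+p_1/\delta)\mathbf b_\delta$. The large terms cancel, leaving $p_0\mathbf b_\delta+p_1\mathbf A_\delta\mathbf b_\delta$.

In general the gains are of order $\delta^{-k}$, so one might expect them to magnify the discrepancy between a loop and a gradient step. They do not, because every loop has exactly the same matrix $\mathbf W$. The discrepancy enters (8) only through the argument of $R$ and through $\mathbf x_\delta$.

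**Theorem 1.** *Let $k\ge1$, and let $R$ be a real polynomial of degree at most $k$ with $R(0)=1$ and $|R|\le1$ on $[0,\Lambda]$. Let $0<\theta\le1$, and use the gains (7) with*
$$\delta=\frac{\theta}{16k^3\Lambda\ell}. \tag{9}$$
*Then, for every full column rank $\mathbf H$ with $\|\mathbf H\|^2\le\Lambda$, every partition into $r$ blocks and every $\mathbf y$, iteration (5) in exact arithmetic satisfies*
$$\big\|\mathbf H\big(\mathbf x^{kr}-(\mathbf I-R(\mathbf A))\mathbf x^*\big)\big\|\le\theta\|\mathbf y\|. \tag{10}$$

*Proof.* Put
$$\zeta=\frac\theta{16k^3},\qquad \mathbf Q=\mathbf H\mathbf A^{-1/2},\qquad \mathbf V=\mathbf Q^H\mathbf W\mathbf Q .$$
The columns of $\mathbf Q$ are orthonormal, so Lemma 1 gives $\|\mathbf V-\mathbf I\|\le\|\mathbf W-\mathbf I\|\le\zeta$. In particular, $\mathbf A_\delta=\mathbf A^{1/2}\mathbf V\mathbf A^{1/2}$ is invertible, and $\mathbf A^{1/2}\mathbf A_\delta\mathbf A^{-1/2}=\mathbf A\mathbf V$.

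We first compare $\mathbf x_\delta$ with $\mathbf x^*$. We have $\mathbf A^{1/2}\mathbf x_\delta=\mathbf V^{-1}\mathbf Q^H\mathbf W\mathbf y$ and $\mathbf A^{1/2}\mathbf x^*=\mathbf Q^H\mathbf y$. Therefore
$$\mathbf d:=\mathbf A^{1/2}(\mathbf x_\delta-\mathbf x^*)=\mathbf V^{-1}\mathbf Q^H(\mathbf W-\mathbf I)(\mathbf I-\mathbf Q\mathbf Q^H)\mathbf y,$$
and
$$\|\mathbf d\|\le\frac{\zeta}{1-\zeta}\|\mathbf y\|\le\frac\theta{15}\|\mathbf y\|. \tag{11}$$

We next compare $R(\mathbf A\mathbf V)$ with $R(\mathbf A)$. Let
$$\mathbf X=\mathbf I-\frac2\Lambda\mathbf A,\qquad \mathbf E=-\frac2\Lambda\mathbf A(\mathbf V-\mathbf I),\qquad \mathbf D_n=T_n(\mathbf X+\mathbf E)-T_n(\mathbf X).$$
The matrix $\mathbf X$ is Hermitian with spectrum in $[-1,1]$, and $\|\mathbf E\|\le2\zeta$. The Chebyshev recurrence gives $\mathbf D_0=\mathbf 0$, $\mathbf D_1=\mathbf E$ and
$$\mathbf D_{n+1}=2\mathbf X\mathbf D_n-\mathbf D_{n-1}+2\mathbf E\,T_n(\mathbf X+\mathbf E).$$
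By induction,
$$\mathbf D_n=U_{n-1}(\mathbf X)\mathbf E+2\sum_{i=1}^{n-1}U_{n-1-i}(\mathbf X)\,\mathbf E\,T_i(\mathbf X+\mathbf E).$$
Let $\Gamma=\max_{0\le i\le k}\|T_i(\mathbf X+\mathbf E)\|\ge1$. For $n\le k$ we obtain
$$\|\mathbf D_n\|\le\Big(n+2\sum_{i=1}^{n-1}(n-i)\Big)\|\mathbf E\|\Gamma\le2n^2\zeta\Gamma .$$
Thus $\Gamma\le1+2k^2\zeta\Gamma\le1+\Gamma/8$, so $\Gamma\le2$ and $\|\mathbf D_n\|\le4n^2\zeta$.

Expand $R(a)=\sum_{n=0}^kc_nT_n(1-2a/\Lambda)$. The $c_n$ are cosine coefficients of a function bounded by one, so $|c_n|\le2$. Consequently,
$$\|R(\mathbf A\mathbf V)-R(\mathbf A)\|\le8\zeta\sum_{n=1}^kn^2\le\frac\theta2. \tag{12}$$
Since $\|R(\mathbf A)\|\le1$, it also follows that $\|\mathbf I-R(\mathbf A\mathbf V)\|\le5/2$.

Finally, Lemma 2 gives
$$\mathbf A^{1/2}\big(\mathbf x^{kr}-(\mathbf I-R(\mathbf A))\mathbf x^*\big)=\big(\mathbf I-R(\mathbf A\mathbf V)\big)\mathbf d+\big(R(\mathbf A)-R(\mathbf A\mathbf V)\big)\mathbf Q^H\mathbf y .$$
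By (11) and (12), the right-hand side has norm at most $(\theta/6+\theta/2)\|\mathbf y\|$. As $\|\mathbf H\mathbf v\|=\|\mathbf A^{1/2}\mathbf v\|$ for all $\mathbf v$, this proves (10). $\square$

## IV. The Optimal Convergence Rate

### A. Chebyshev Gains

We now choose
$$R_k(a)=\tau_k\,T_k\!\left(\frac{\Lambda+\mu-2a}{\Lambda-\mu}\right). \tag{13}$$
Since $\frac{\Lambda+\mu}{\Lambda-\mu}=\frac12(\varrho+\varrho^{-1})$, definition (1) gives $R_k(0)=1$.

---

**Algorithm 1** Single-vector detection with Chebyshev gains

**Require:** $\mu,\Lambda,k,\theta$, and $(\mathbf H_j,\mathbf y_j)$ at DU $j$

1. Compute $\delta$ from (9), and $\gamma_1,\dots,\gamma_k$ from (7) with $R=R_k$.
2. Set $\mathbf x=\mathbf 0$.
3. For $m=1,\dots,k$ and $j=1,\dots,r$, DU $j$ performs $\mathbf x\leftarrow\mathbf x+\delta\mathbf H_j^H(\gamma_m\mathbf y_j-\mathbf H_j\mathbf x)$.
4. Output $\mathbf x$, to be quantized to the constellation.

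---

**Theorem 2.** *Let $0<\mu<\Lambda$, $k\ge1$ and $0<\theta\le1$. For every admissible $\mathbf H$, every partition into $r$ blocks and every $\mathbf y$, Algorithm 1 in exact arithmetic satisfies*
$$\|\mathbf H(\mathbf x^{kr}-\mathbf x^*)\|\le(\tau_k+\theta)\|\mathbf y\| \tag{14}$$
*and*
$$\|\mathbf x^{kr}-\mathbf x^*\|\le\tau_k\|\mathbf x^0-\mathbf x^*\|+\frac{\theta}{\sqrt\mu}\|\mathbf y\|. \tag{15}$$
*In particular, with $\theta=\tau_k/2$ the right-hand side of (14) is at most $3\varrho^k\|\mathbf y\|$. Relative error $\varepsilon\in(0,1)$ is therefore reached in $\lceil\frac12\sqrt\kappa\ln(3/\varepsilon)\rceil$ loops.*

*Proof.* On $[\mu,\Lambda]$ we have $|R_k|\le\tau_k$, and on $[0,\mu]$ the polynomial decreases from $1$ to $\tau_k$. Hence Theorem 1 applies, and $\|R_k(\mathbf A)\|\le\tau_k$. Moreover,
$$\|\mathbf HR_k(\mathbf A)\mathbf x^*\|\le\tau_k\|\mathbf A^{1/2}\mathbf x^*\|\le\tau_k\|\mathbf y\| .$$
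Together with (10), this gives (14). Inequality (15) follows from (10), $\mathbf x^0=\mathbf 0$ and $\|\mathbf H\mathbf v\|\ge\sqrt\mu\|\mathbf v\|$. The last assertions use $\tau_k\le2\varrho^k$ and $\varrho\le e^{-2/\sqrt\kappa}$. $\square$

The term containing $\theta$ is not an error floor. It can be made arbitrarily small without adding a loop.

### B. A Matching Lower Bound

To include detectors with unlimited memory and bandwidth, define $\mathcal V_0=\{\mathbf 0\}$ and
$$\mathcal V_t=\mathcal V_{t-1}+\{\mathbf H_j^H(\beta\mathbf y_j-\mathbf H_j\mathbf v):\beta\in\mathbb C,\ \mathbf v\in\mathcal V_{t-1}\}.$$
This space contains every linear combination obtainable with one round of local residual evaluations per visit. In particular, $\mathcal V_{kr}$ contains the $k$th CG iterate started from zero. The next proof adapts the classical Chebyshev argument [21] to the ring.

**Theorem 3.** *Fix $N\ge K\ge1$, a partition, $0<\mu<\Lambda$ and $k\ge1$.*

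*(a) For every predetermined complex schedule in (5), there are an admissible $\mathbf H$ and a unit vector $\mathbf y$ with $\|\mathbf H(\mathbf x^{kr}-\mathbf x^*)\|\ge\tau_k$.*

*(b) If $K\ge k+1$ and DU 1 has at least $k+1$ antennas, there are an admissible $\mathbf H$ and a unit vector $\mathbf y$ with $\|\mathbf H(\mathbf v-\mathbf x^*)\|\ge\tau_k$ for all $\mathbf v\in\mathcal V_{kr}$.*

*Proof.* Let $a_0<\dots<a_k$ be the points of $[\mu,\Lambda]$ at which $R_k(a_i)=(-1)^i\tau_k$, and let $l_i$ be their Lagrange polynomials. Since $a_0>0$, the sign of $l_i(0)$ is $(-1)^i$. Interpolating $R_k$ at zero shows that the numbers $w_i=\tau_k|l_i(0)|$ sum to one. For any complex polynomial $R$ of degree at most $k$ with $R(0)=1$, interpolation then gives
$$\tau_k\le\sum_iw_i|R(a_i)|\le\Big(\sum_iw_i|R(a_i)|^2\Big)^{1/2}\le\max_{[\mu,\Lambda]}|R|. \tag{16}$$

For (a), let $\mathbf H$ consist of $\operatorname{diag}(\sqrt a,\sqrt\mu,\dots,\sqrt\mu)$ followed by zero rows, and let $\mathbf y$ be the first coordinate vector. The quantity $u=\sqrt a\,x_1$ starts at zero, and its target value is one. It changes only at DU 1, where
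$$u\leftarrow u+\alpha_ta(\beta_t-u).$$
After $k$ loops, $1-u$ is a polynomial in $a$ of degree at most $k$ with value one at $a=0$. Now apply (16).

For (b), take the diagonal entries $\sqrt{a_0},\dots,\sqrt{a_k},\sqrt\mu,\dots,\sqrt\mu$, and let $\mathbf y=(\sqrt{w_0},\dots,\sqrt{w_k},0,\dots,0)^T$. All vectors in $\mathcal V_t$ are supported on the first $k+1$ coordinates, and only DU 1 enlarges the space. Thus every $\mathbf v\in\mathcal V_{kr}$ equals $P(\mathbf A)\mathbf H^H\mathbf y$ for some polynomial $P$ of degree less than $k$. By (16),
$$\|\mathbf H(\mathbf v-\mathbf x^*)\|^2=\sum_iw_i|1-a_iP(a_i)|^2\ge\tau_k^2. \qquad\square$$

Letting $\theta\to0$ in Theorem 2 and using Theorem 3(a) determines the minimax error.

**Corollary 1.** *For all $N\ge K$, every partition and every $k\ge1$,*
$$\inf_{(\alpha_t,\beta_t)}\ \sup_{\mathbf H\text{ admissible},\ \mathbf y\ne\mathbf 0}\frac{\|\mathbf H(\mathbf x^{kr}-\mathbf x^*)\|}{\|\mathbf y\|}=\tau_k ,$$
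*whether the infimum is over real or complex predetermined schedules.*

## V. Distributed Realization

### A. Realization by Step-Sizes Alone

Regard $(\sigma\mathbf I,\mathbf 0)$ in (2) as block $r+1$. It contains no channel data, so DU $r$ can process it without further communication. Consider the cyclic iteration over these $r+1$ blocks,
$$\mathbf x^t=\mathbf x^{t-1}+\alpha_t\overline{\mathbf H}_j^H(\overline{\mathbf y}_j-\overline{\mathbf H}_j\mathbf x^{t-1}),\qquad\mathbf x^0=\mathbf 0. \tag{17}$$

**Corollary 2.** *Apply Algorithm 1 either to $(\mathbf H,\mathbf y)$ for ZF or to $(\overline{\mathbf H},\overline{\mathbf y})$ for MMSE. In each case, its output is also produced by $k$ loops of (17) with a real step-size sequence depending only on $\mu,\Lambda,\sigma,r,k,\theta$. The step-size equals $\delta$ on all physical blocks.*

*Proof.* We first show that no gain vanishes. Write $\frac{\Lambda+\mu}{\Lambda-\mu}=\cosh\xi$ with $\xi>0$. The solutions of $T_k(z)=T_k(\cosh\xi)$ are $z=\cosh(\xi+2\pi\mathrm in/k)$ for integers $n$, and they satisfy $|z|\le\cosh\xi$. Hence every solution of $R_k(a)=1$ has $|a|\le\Lambda+\mu$.

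By (7), every zero of $B$ has the form $1-\delta a$ for such an $a$. By (9), it has positive real part. So $B(-s)$, a real polynomial of degree exactly $k-1$, is a nonzero constant times a product of linear and quadratic factors with positive coefficients. It follows that all $\gamma_m$ are nonzero.

During loop $m$, the vector $\mathbf x/\gamma_m$ follows (5) with gain one. To pass to the next loop, it must be multiplied by $\gamma_m/\gamma_{m+1}$. Setting $\gamma_{k+1}=1$ makes the last such multiplication return the output itself.

A step of (17) on block $r+1$ multiplies the vector by $1-\alpha\sigma^2$. We therefore choose its step-size in loop $m$ from
$$1-\alpha\sigma^2=\frac{\gamma_m}{\gamma_{m+1}}\quad\text{(ZF)},\qquad 1-\alpha\sigma^2=(1-\delta\sigma^2)\frac{\gamma_m}{\gamma_{m+1}}\quad\text{(MMSE)}.$$
In the MMSE case, the extra factor is the ordinary step of Algorithm 1 on that block. $\square$

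For MMSE one may take $\mu=\sigma^2$ and any $\Lambda>\sigma^2+\|\mathbf H\|^2$, with no rank condition on $\mathbf H$.

A single row satisfies $\mathbf H_j^H=\|\mathbf H_j\|^2\mathbf H_j^\dagger$, and the same identity holds for $\sigma\mathbf I$. Suppose each DU processes its antennas one at a time, so that there are $N$ physical blocks. Then (17) is exactly iteration (3) on the extended system, with each step-size multiplied by a locally known squared norm.

### B. Convergence Without a Lower Spectral Bound or a Fixed Horizon

**Corollary 3.** *Suppose that only $\Lambda\ge\|\mathbf H\|^2$ is known. Perform successive runs of $k=1,2,4,\dots$ loops, each started from zero, using Theorem 1 with $R(a)=(1-a/\Lambda)^k$ and $\theta=e^{-k}$. After $n\ge1$ loops in total, the output $\widehat{\mathbf x}_n$ of the last completed run satisfies*
$$\|\mathbf H(\widehat{\mathbf x}_n-\mathbf x^*)\|\le2\exp\!\Big(-\frac{\lambda_{\min}(\mathbf A)}{4\Lambda}\,n\Big)\|\mathbf y\|$$
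*for every full column rank $\mathbf H$ and every $\mathbf y$.*

*Proof.* By (10), a run of length $k$ has relative error at most
$$(1-\lambda_{\min}(\mathbf A)/\Lambda)^k+e^{-k}\le2e^{-k\lambda_{\min}(\mathbf A)/\Lambda}.$$
If it is the last completed run, then $n\le4k-2$. $\square$

A valid choice is $\Lambda=\sum_j\|\mathbf H_j\|_F^2$, which can be collected by passing one scalar around the ring.

### C. Complexity and Rayleigh Fading

A DU with $q$ antennas performs $2qK+O(q)$ multiplications per visit and computes no inverse. The count given in [1] is $2q^2K+q^3+2qK$. Both schemes forward $K$ scalars per hop, although ours uses longer words.

Suppose $\mathbf H$ has independent $\mathcal{CN}(0,1)$ entries and $K/N\to c\in(0,1)$. The extreme eigenvalues of $\mathbf A/N$ then converge almost surely to $(1\pm\sqrt c)^2$ [22]. Hence $\mu$ and $\Lambda$ can be fixed in advance so that $\mathbf H$ is admissible with probability tending to one and $\varrho$ is arbitrarily close to $\sqrt c$. For $N/K=8$, the squared error bound then falls by about 9 dB per loop, whatever the number of antennas per DU.

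## VI. The Cost of the Optimal Rate

### A. Word Length

Write $R_k(a)=\prod_{i=1}^k(1-a/z_i)$, where $z_i\in[\mu,\Lambda]$. After the substitution $a=(1-s)/\delta$, the absolute values of the coefficients of each factor sum to at most $2/(\delta\mu)$. By (7), each gain is a tail sum of the coefficients of the product. Therefore
$$|\gamma_m|\le\Big(\frac2{\delta\mu}\Big)^k=\Big(\frac{32k^3\kappa\ell}\theta\Big)^k .$$
For $\theta=\tau_k/2$ and fixed $\kappa$ and $r$, this is $e^{O(k^2)}$.

The linear part $\mathbf I-\delta\mathbf H_j^H\mathbf H_j$ of each update has norm at most one. An absolute arithmetic error of at most $\nu$ per update thus changes the output by at most $kr\nu$. For a fixed system, fixed-point words of $O(k^2)$ bits therefore preserve an error of $O(\varrho^k)$.

With a constant step-size in $(0,1/\Lambda]$, gains of this size are necessary.

**Proposition 1.** *Let $K=1$ and $N=r=2$. There are $c,\varepsilon_0>0$, depending only on $\kappa$, with the following property. Suppose a predetermined schedule with $\alpha_t=\delta\in(0,1/\Lambda]$ has worst-case relative error at most $\varepsilon\in(0,\varepsilon_0]$ after $k\le\varepsilon^{-1/2}$ loops. Then*
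$$\max_t|\beta_t|\ge\exp\big(c\ln^2(1/\varepsilon)\big).$$

*Proof.* Take $\mathbf H=(\sqrt a,\sqrt b)^T$ and $\mathbf y=(0,1)^T$. Then $x^*=\sqrt b/(a+b)$, and the output is $\sqrt b\,f(u)$, where
$$u=a+b-\delta ab,\qquad f(u)=\delta\sum_{m=1}^k\beta_{2m}(1-\delta u)^{k-m}.$$
The case $a=0$ shows that $R(u)=1-uf(u)$ satisfies $|R|\le\varepsilon$ on $[\mu,\Lambda]$.

Now take $a=(\Lambda-\mu)/2$ and $b=(\Lambda+\mu)/2$. Then $u\in[\mu,\Lambda]$, and $f(u)$ is within $\varepsilon/\mu$ of both $1/u$ and $1/\Lambda$. Since $1/u-1/\Lambda\ge\delta ab/\Lambda^2$, we get $\delta\Lambda\le C\varepsilon$ with $C$ depending only on $\kappa$. Thus $k\delta\Lambda\le\varepsilon^{1/3}$ when $\varepsilon_0$ is small enough.

Let $G=\max_t|\beta_t|$. For $i\ge1$, the coefficient of $u^i$ in $R$ has modulus at most $G\binom ki\delta^i\le G(k\delta)^i/i!$. Let $n$ be the largest integer with $\varrho^n\ge2\varepsilon$; for small $\varepsilon_0$ we have $n\ge1$. Applying (16) in degree $n$ to the truncation of $R$ gives
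$$2\varepsilon\le\tau_n\le\varepsilon+2G\varepsilon^{(n+1)/3}.$$
As $n+1>\ln(1/(2\varepsilon))/\ln(1/\varrho)$, the claim follows. $\square$

### B. Intermediate Iterates

Our bounds apply at the end of a run. Some restriction of this kind is unavoidable, because no predetermined schedule can have exponentially small error at every iteration.

**Proposition 2.** *Let $K=1$ and $N=r=2$. No infinite predetermined schedule in (5) satisfies $\sum_t|x^t-x^*|<\infty$ for all admissible $\mathbf H$ and all $\mathbf y$.*

*Proof.* Suppose one does, so that the increments are absolutely summable. Choose both channel coefficients nonzero and $\mathbf y=(0,1)^T$. At DU 1 the increment is $-\alpha_t|h_1|^2x^{t-1}$, and $x^{t-1}\to x^*\ne0$. Hence the step-sizes of DU 1 are absolutely summable. By symmetry, so are those of DU 2. The same two instances then give $\sum_t|\alpha_t\beta_t|<\infty$.

Now take $\mathbf H=\mathbf y=(\sqrt a,0)^T$, for which $x^*=1$. At DU 1 the update is $x\leftarrow(1-\alpha_ta)x+\alpha_t\beta_ta$. By the two summability conditions, these polynomials in $a$ converge locally uniformly on $\mathbb C$. Their limit is entire, equals one on $[\mu,\Lambda]$, and vanishes at zero. This is impossible. $\square$

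## VII. Conclusion

Given spectral bounds and a number of loops, a ring that carries one vector can, in exact arithmetic, approach the worst-case accuracy of centralized Chebyshev iteration. No predetermined schedule in (5) can improve on that accuracy. On the extended system, real step-sizes alone attain the same upper bound for ZF and MMSE detection. This supplies the exponential convergence sought in [1], with the optimal constant.

Two questions are left open. One is whether the same rate is attainable with $O(k)$-bit words by varying the step-size on the physical blocks. The other is whether it is attainable for ZF with neither gains nor the extra block in (2).
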